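# Limit Theory for Cointegrated Matrix Autoregression with Arbitrary Drift and Growing Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimated row and column cointegrating vectors of a $d_1\times d_2$ cointegrated matrix autoregression observed for $T$ periods. The limit theorem of Li and Xiao (2024) treats fixed dimensions and assigns the rate $T^{3/2}$ to every row and column trend direction. We show that it fails for almost every drift when both ranks are reduced, and we replace it by a theorem valid for every drift. We also obtain chi-square inference uniformly over bounded drifts. We then let the dimensions grow. In the Gaussian model without lagged differences, the maximum likelihood estimator equals an exactly mixed normal term plus a remainder of order $\{(d_1+d_2)/T\}^{3/2}$ whenever $d_1+d_2=o(T)$. The number of series may therefore be nearly $T^2$. This expansion yields Wald tests and Gaussian limits with explicit variances.

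## 1 Introduction

Cointegration, formalized by Engle and Granger (1987), describes nonstationary series that have stationary linear combinations. Its likelihood theory is due to Johansen (1991, 1995), and Saikkonen (2001) treated general nonlinear restrictions. Building on the matrix autoregression of Chen, Xiao and Yang (2021), Li and Xiao (2024) introduced the cointegrated matrix autoregressive model (CMAR), in which $\beta_1'X_t\beta_2$ is stationary. Their Theorems 3 and 7 state limit distributions for the least squares estimator (LSE) and the maximum likelihood estimator (MLE) of $(\beta_1,\beta_2)$ in fixed dimensions. They left growing dimensions open.

Since then, Hecq, Ricardo and Wilms (2025) proposed information criteria for the two ranks. Lopetuso and Caporin (2026) studied a different model, in which $\beta_1'X_t$ and $X_t\beta_2$ are each stationary. Chen et al. (2025) analyzed large matrix factor models with a few stochastic trends. For vector series of growing dimension, Zhang, Robinson and Yao (2019) estimated the cointegration space by eigenanalysis, while Onatski and Wang (2018) and Bykhovskaya and Gorin (2022) studied rank tests. We know of no limit distribution for the CMAR cointegrating vectors in growing dimensions.

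This paper improves the limit theorem of Li and Xiao in two ways.

First, we find the limit for every drift, at any lag order and with only two moments. A perturbation of $\beta_1$ and a perturbation of $\beta_2$ can create linear trends that cancel. When this happens, the matrix inverted in the earlier theorem is singular and the stated rate is wrong. We identify exactly which functionals converge at rate $T^{3/2}$, and show that no estimator improves on the rate $T$ for the others in a locally uniform sense. We also give a Wald test that requires no knowledge of which functionals are which. The tools in this part are classical.

Second, and mainly, we develop a distribution theory for $d_1+d_2=o(T)$, with Gaussian errors, no lagged differences and an unknown separable covariance. Two obstacles arise. The sample Gram matrix is singular once $d_1d_2>T$, and the term that is quadratic in the estimation error need not be small. We show that the many random walk regressors absorb this term at the cost of a negligible change in their coefficients. This is a quantitative form of the observation of Phillips (1998) that many independent stochastic trends can reproduce another one.

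Section 2 describes the model and Section 3 the estimators. Section 4 states the results, and Section 5 lists what remains open. All proofs are in the Appendix.

**Notations.** Put $d=d_1+d_2$ and $p=d_1d_2$. The Frobenius norm and inner product are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, also for pairs of matrices, and $\|\cdot\|_s$ is the spectral norm. The projection onto the column space of $A$ is $\mathbb P_A$, and $A_\perp$ is an orthonormal basis of the complement. For a linear map, $^*$ denotes the adjoint and $^+$ the Moore–Penrose inverse. "With high probability" (w.h.p.) means with probability tending to one. We write $a\lesssim b$ if $a\le\kappa_Tb$ w.h.p., where $\kappa_T=O_p(1)$ does not depend on the free variables of the statement. We write $a\asymp b$ if also $b\lesssim a$.

## 2 Cointegrated Matrix Autoregression Models

### 2.1 The Model

The CMAR model is
$$\Delta X_t=A_1X_{t-1}A_2'+\sum_{j=1}^kB_{j1}\Delta X_{t-j}B_{j2}'+D+E_t,\qquad t=1,\dots,T.\tag{1}$$
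Here $A_i=\alpha_i\beta_i'$ has known rank $r_i\ge1$, $\beta_i'\beta_i=I_{r_i}$, and $r:=r_1r_2<p$. Write $x_t=\operatorname{vec}X_t$ and $\varepsilon_t=\operatorname{vec}E_t$, and put
$$\alpha=\alpha_2\otimes\alpha_1,\quad\beta=\beta_2\otimes\beta_1,\quad\Pi=\alpha\beta',\quad\Gamma_j=B_{j2}\otimes B_{j1},\quad\Gamma=I-\sum_j\Gamma_j.$$
We impose the usual I(1) conditions.

**Assumption 1.** The $\varepsilon_t$ are IID with mean zero and covariance $\Sigma\succ0$, and the initial values are nonrandom. Every zero of $\det\{(1-z)I-\Pi z-\sum_j\Gamma_j(1-z)z^j\}$ satisfies $|z|>1$ or $z=1$. The matrix $\alpha_\perp'\Gamma\beta_\perp$ is nonsingular.

Let $C=\beta_\perp(\alpha_\perp'\Gamma\beta_\perp)^{-1}\alpha_\perp'$, and define the trend slope $M$ by $\operatorname{vec}M=C\operatorname{vec}D$. Then $\beta_1'M\beta_2=0$. By the representation theorem (Johansen, 1995, Theorem 4.2),
$$x_t=C\sum_{s\le t}\varepsilon_s+t\operatorname{vec}M+y_t+a_t,\tag{2}$$
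where $y_t$ is a centered stationary linear process with geometrically decaying coefficients, and $a_t$ converges geometrically to a constant.

### 2.2 Identifiability

Only the column spaces of the $\beta_i$ are identified. Given matrices $c_i$ with $c_i'\beta_i$ nonsingular, we choose the estimated bases so that
$$\hat\beta_i=\beta_i+\hat h_i,\qquad\hat h=(\hat h_1,\hat h_2)\in\mathcal H:=\{(h_1,h_2):h_i\in\mathbb R^{d_i\times r_i},\ c_i'h_i=0\}.\tag{3}$$
In fixed dimensions we take $c_i=\beta_i$, as Li and Xiao do. In growing dimensions we take $c_i=\alpha_i$.

Define $b(h)=\beta_2\otimes h_1+h_2\otimes\beta_1$ and $\hat b(h)=\hat\beta_2\otimes h_1+h_2\otimes\hat\beta_1$. Then
$$\hat\beta-\beta=b(\hat h)+\hat h_2\otimes\hat h_1,\qquad\hat b(h)-b(h)=\hat h_2\otimes h_1+h_2\otimes\hat h_1.\tag{4}$$

## 3 Estimation

### 3.1 Maximum Likelihood and Least Squares

Let $Q$ be the projection of $\mathbb R^T$ that removes the fitted deterministic terms. Unless stated otherwise, it removes only the mean. Put $\mathbf X=Q(x_0,\dots,x_{T-1})'$ and $\mathbf E=(\varepsilon_1,\dots,\varepsilon_T)'$.

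Trial parameter values carry a superscript $\circ$. Let $\mathbf R^\circ$ be their $T\times p$ residual matrix after applying $Q$. The MLE minimizes
$$\operatorname{tr}(\mathbf R^\circ\Omega^\circ\mathbf R^{\circ\prime})-T\log\det\Omega^\circ\tag{5}$$
over the coefficients of (1) with $\operatorname{rank}A_i^\circ\le r_i$ and over $\Omega^\circ=(\Sigma_2^\circ\otimes\Sigma_1^\circ)^{-1}\succ0$. The LSE fixes $\Omega^\circ=I$. Whenever we discuss the MLE, we assume $\Sigma=\Sigma_2\otimes\Sigma_1$.

Both estimators are global minimizers, and the proofs show that they exist w.h.p. Ties are broken by taking the lexicographically smallest $\mathbb P_{\mathbf X\hat\beta}$. This makes the estimated spaces of the MLE equivariant under nonsingular row and column transformations of the data. With $\mathbf R$ the fitted residual matrix, the first-order condition for the cointegrating vectors is
$$\langle\mathbf X\hat b(h),\mathbf R\hat\Omega\hat\alpha\rangle=0\quad\text{for all }h.\tag{6}$$

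We compare each estimator with an infeasible linear regression. Let $\Omega=\Sigma^{-1}$ for the MLE and $\Omega=I$ for the LSE. Put $J=\alpha'\Omega\alpha$ and $\hat J=\hat\alpha'\hat\Omega\hat\alpha$. On $\mathcal H$ define
$$\mathcal Xh=\mathbf Xb(h)J^{1/2},\qquad\hat{\mathcal X}h=\mathbf X\hat b(h)J^{1/2},\qquad G=\mathcal X^*\mathcal X,$$
and set
$$\eta=\mathbf E\Omega\alpha J^{-1/2},\qquad h^\star=\mathcal X^+\eta.\tag{7}$$

### 3.2 A Wald Statistic

Consider the hypothesis
$$H_0:\quad U_1'\beta_1=0,\quad U_2'\beta_2=0,$$
where $U_i$ has $s_i\ge0$ orthonormal columns. It imposes $q=s_1r_1+s_2r_2\ge1$ restrictions. Examples are the exclusion of one row from the long-run relations and, with $s_i=d_i-r_i$, a full specification of both spaces.

Put $\ell h=(U_1'h_1,U_2'h_2)$. Using the MLE, define
$$\mathcal W=\min\big\{\|\mathbf X\hat b(h)\hat J^{1/2}\|^2:\ U_i'h_i=U_i'\hat\beta_i,\ \ \hat\beta_i'\hat\Sigma_ih_i=0,\ \ i=1,2\big\}.\tag{8}$$
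This is a linear least squares problem involving only estimated quantities. Its value does not depend on the bases $\hat\beta_i$. It is also unchanged when the data and the hypothesis undergo the same nonsingular row and column transformations.

## 4 Asymptotics

### 4.1 Asymptotics for Fixed Dimensions

Take $c_i=\beta_i$. To first order, a perturbation $h$ adds to $\beta_1'X_t\beta_2$ a linear trend with slope
$$\mathcal Lh=h_1'M\beta_2+\beta_1'Mh_2.$$
Let $\mathcal N$ be the kernel of $\mathcal L$ in $\mathcal H$, and write $h=h^{\mathcal N}+h^\perp$ for the orthogonal decomposition of $h\in\mathcal H$. Let $W$ be a Brownian motion with covariance $\Sigma$, and let $\bar W=\int_0^1W(u)\,du$. Define $\mathcal G(u):\mathcal H\to\mathbb R^r$ by
$$\mathcal G(u)h=b(h^{\mathcal N})'C\{W(u)-\bar W\}+(u-\tfrac12)\operatorname{vec}\mathcal Lh.$$

**Theorem 1.** *Under Assumption 1, for every $D$, the LSE and the MLE satisfy*
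$$T\hat h^{\mathcal N}+T^{3/2}\hat h^\perp\ \Rightarrow\ \Big(\int_0^1\mathcal G^*J\mathcal G\,du\Big)^{-1}\int_0^1\mathcal G^*\alpha'\Omega\,dW.\tag{9}$$
*The inverse exists almost surely. Conditionally on $\alpha_\perp'W$, the limit is Gaussian with nonsingular covariance. For the MLE, its conditional mean is zero and its conditional covariance is $(\int\mathcal G^*J\mathcal G)^{-1}$.*

**Corollary 1.** *Let $k_1=\operatorname{rank}(M\beta_2)$, $k_2=\operatorname{rank}(M'\beta_1)$ and $g\in\mathcal H$.*

*(a) $\mathcal N^\perp=\{(M\beta_2m',M'\beta_1m):m\in\mathbb R^{r_1\times r_2}\}$, and its dimension is $r_1k_1+r_2k_2-k_1k_2$.*

*(b) If $g\in\mathcal N^\perp$, then $\langle g,\hat h\rangle=O_p(T^{-3/2})$. Otherwise $T\langle g,\hat h\rangle$ converges to a law without atoms.*

*(c) Suppose the errors are Gaussian and $g\notin\mathcal N^\perp$. Then no estimator of $\langle g,(\beta_1,\beta_2)\rangle$ has error $o_p(T^{-1})$ both at the given parameter and along the sequence $\beta_i+g_i^{\mathcal N}/T$.*

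Theorems 3 and 7 of Li and Xiao (2024) assign the rate $T^{3/2}$ to $r_1k_1+r_2k_2$ linearly independent functionals. When $k_1k_2=0$, Theorem 1 confirms this, and it removes their normality assumption for the LSE. When $k_1k_2>0$, Corollary 1 shows that those statements do not hold. Since $M$ ranges over all matrices with $\beta_1'M\beta_2=0$, the second case occurs for almost every $D$ if $r_1<d_1$ and $r_2<d_2$. If $k_2=r_1$, no nonzero functional of $\hat h_1$ alone has the fast rate.

For an example, take $d_1=d_2=2$, $k=0$, $\Sigma=I$ and
$$\beta_1=\beta_2=\alpha_2=-\alpha_1=\begin{pmatrix}1\\0\end{pmatrix},\qquad D=\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$
Then $M=D$. Write $\hat\beta_i=(1,\hat\psi_i)'$. The earlier theorem gives $\hat\psi_i=O_p(T^{-3/2})$. In fact each $\hat\psi_i$ has exact order $T^{-1}$, and only $\hat\psi_1+\hat\psi_2$ has order $T^{-3/2}$.

The rates thus change discontinuously with $D$. The next result shows that Wald inference is unaffected.

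**Theorem 2.** *Let Assumption 1 and $H_0$ hold, with everything except $D$ fixed. For every $K<\infty$,*
$$\sup_{\|D\|\le K}\ \sup_x\big|P(\mathcal W\le x)-P(\chi^2_q\le x)\big|\to0.$$

### 4.2 Asymptotics for Growing Dimensions

The parameters may now depend on $T$, and we consider the MLE. By equivariance, we state the assumptions and results for the standardized series $\Sigma_1^{-1/2}X_t\Sigma_2^{-1/2}$. Thus $\Sigma=I$, and $\beta_i$ and $U_i$ are orthonormal in these coordinates. We split the scale so that $\|\alpha_1\|_s=\|\alpha_2\|_s$. The covariance is still estimated, and no bound is placed on its original condition number.

**Assumption 2.**

(i) $k=0$, and the errors are IID centered Gaussian with separable covariance. The integers $r_i$ and $s_i$ are fixed, $d\to\infty$, and $d/T\to0$.

(ii) For constants $K$ and $\rho<1$, we have $\|\alpha\|_s\le K$ and $\|(I+\beta'\alpha)^j\|_s\le K\rho^j$ for all $j\ge0$. The initial value is nonrandom, with $\|\beta'x_0+(\beta'\alpha)^{-1}\beta'\operatorname{vec}D\|\le K$.

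(iii) Either $M=0$, or an unrestricted linear trend is added to the fitted equation, so that $Q$ removes both the mean and the trend.

In the second case of (iii), the drift is unrestricted. Fitting a trend to remove dependence on the drift is a familiar device; see Nielsen and Rahbek (2000).

Take $c_i=\alpha_i$. Let $\mathcal S_i$ be the column space of $(\alpha_i,\beta_i)$, and put $\mu_i=\|\mathbb P_{\mathcal S_i}U_i\|$.

**Theorem 3.** *Under Assumption 2, $G$ is invertible w.h.p. and $\|G^{-1}\|_s=O_p(d/T^2)$. On that event, $h^\star$ is exactly $N(0,G^{-1})$ conditionally on $\mathcal X$. Moreover,*
$$\|\hat h-h^\star\|=O_p\{(d/T)^{3/2}\},\tag{10}$$
$$\|U_i'(\hat h_i-h_i^\star)\|=O_p\{(d/T)^{3/2}(\mu_i+d_i^{-1/2})\}.\tag{11}$$

**Theorem 4.** *Let Assumption 2 and $H_0$ hold. Suppose that, for each $i$ with $s_i>0$,*
$$\frac{d^2}{T}\Big(\mu_i^2+\frac1{d_i}\Big)\to0.\tag{12}$$
*Then $\mathcal W\Rightarrow\chi^2_q$.*

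If $d^2=o(T)$, condition (12) holds for every hypothesis. If $d_1$ and $d_2$ are comparable, it holds throughout the range $d=o(T)$ provided $\mu_i^2=O(1/d)$. This is the typical size of $\mu_i^2$, because its values over any orthonormal basis of the complement of $\beta_i$ sum to at most $r_i$. Thus $d_1=d_2=T^{0.9}$, with $T^{1.8}$ series, is allowed. Theorems 3 and 4 also cover Johansen's vector estimator, for which $d_2=r_2=1$.

As the dimensions grow, the random covariance stabilizes and the mixed normal law becomes normal. Rotate the bases so that $\alpha_i'\alpha_i$ is diagonal.

**Theorem 5.** *Let Assumption 2 hold. Suppose that $d_i/d\to\delta_i\in(0,1)$ and $\alpha_i'\alpha_i\to\operatorname{diag}(a_{i1},\dots,a_{ir_i})$. The equations*
$$\lambda_{1j}\sum_{l=1}^{r_2}\sqrt{\frac{a_{1j}a_{2l}}{\lambda_{1j}+\lambda_{2l}}}=2\delta_1\ \ (j\le r_1),\qquad\lambda_{2l}\sum_{j=1}^{r_1}\sqrt{\frac{a_{1j}a_{2l}}{\lambda_{1j}+\lambda_{2l}}}=2\delta_2\ \ (l\le r_2)\tag{13}$$
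*have a unique positive solution. Put $\Lambda_i=\operatorname{diag}(\lambda_{i1},\dots,\lambda_{ir_i})$.*

*(a) In probability, $(T/d)^2\,\hat h_i'\hat h_i\to\Lambda_i$ and $(T/d)^2\|\mathbb P_{\hat\beta_i}-\mathbb P_{\beta_i}\|^2\to2\operatorname{tr}\Lambda_i$.*

*(b) If $U_i$ is a unit vector with $\mu_i^2(1+d^2/T)\to0$, then*
$$Td^{-1/2}(\hat\beta_i-\beta_i)'U_i\ \Rightarrow\ N(0,\Lambda_i/\delta_i).$$

For $r_1=r_2=1$ the solution is $\lambda_{i1}=4\delta_i/(a_{11}a_{21})$, and part (b) reads
$$\frac{T\|\alpha\|}{2\sqrt{d_1+d_2}}\,U_i'(\hat\beta_i-\beta_i)\Rightarrow N(0,1).$$
The precision of a row coefficient therefore depends on the number of columns as well as the number of rows.

## 5 Conclusions

In fixed dimensions, the fast directions of the CMAR estimators are determined jointly by the rows and the columns, through the map $\mathcal L$. In growing dimensions, the MLE has a mixed normal expansion for $d_1+d_2=o(T)$. The same Wald statistic serves in both settings.

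Several questions remain. Our growing-dimension results require Gaussian errors, fixed ranks and no lagged differences. We do not know whether condition (12) can be dropped for directions close to $\mathcal S_i$. Finally, the theorems concern global minimizers, and we make no claim about the convergence of alternating algorithms to them.

## Appendix: Proof of the Theorems

### A.1 Two Lemmas Used in Both Settings

In both settings, the singular values of $\alpha$, $J$, $c_i$ and $c_i'\beta_i$ stay in a compact subset of $(0,\infty)$. Under Assumption 2 this follows from $(\beta'\alpha)^{-1}=-\sum_{j\ge0}(I+\beta'\alpha)^j$.

Also, $\|b(h)\|\asymp\|h\|$ on $\mathcal H$. Indeed $(c_2'\otimes I)b(h)=c_2'\beta_2\otimes h_1$, and $h_2$ is recovered in the same way.

**Lemma 1.** *If $\|\hat\Pi-\Pi\|=o_p(1)$, then w.h.p. $\operatorname{rank}\hat A_i=r_i$ and the normalization (3) is possible. Moreover, $\|\hat h\|\lesssim\|\hat\Pi\beta_\perp\|$.*

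*Proof.* The $r$th singular value of $\hat\Pi$ is bounded below w.h.p., which gives the ranks. Let $\check\beta_i$ be orthonormal bases of the estimated spaces. Then $\|(\check\beta_2\otimes\check\beta_1)'\beta_\perp\|\lesssim\|\hat\Pi\beta_\perp\|$.

The columns of $I\otimes\beta_{1\perp}$ are orthonormal and orthogonal to $\beta$, and so are those of $\beta_{2\perp}\otimes I$. Hence
$$\|(I-\mathbb P_{\check\beta_i})\beta_i\|=\|\check\beta_i'\beta_{i\perp}\|\lesssim\|\hat\Pi\beta_\perp\|=o_p(1).$$
The oblique projection $O_i=\check\beta_i(c_i'\check\beta_i)^{-1}c_i'$ therefore exists and is bounded w.h.p. Finally, $\hat h_i=(O_i-I)\beta_i=(O_i-I)(I-\mathbb P_{\check\beta_i})\beta_i$. ∎

**Lemma 2.** *Assume $H_0$, and let $\mathcal V=\ell G^{-1}\ell^*$, with $\ell$ restricted to $\mathcal H$. Suppose that $G$ and $\mathcal V$ are invertible w.h.p., that $\hat h$ and $\hat J-J$ are $o_p(1)$, and that the $\hat\Sigma_i$ have condition numbers $O_p(1)$. Suppose also that there is an operator $\mathcal A$ on $\mathcal H$ with $\|\mathcal A-I\|_s\lesssim\|\hat h\|$, and that:*

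*(i) $\|\hat{\mathcal X}\mathcal Ag-\mathcal Xg\|+\|\mathbf X\hat\beta\|\|g\|=o_p(1)\|\mathcal Xg\|$ uniformly in $g\in\mathcal H$;*

*(ii) $\|\mathcal V^{-1/2}\|_s\|G^{-1/2}\|_s\|\hat h\|=o_p(1)$;*

*(iii) $\mathcal V^{-1/2}\ell(\hat h-h^\star)=o_p(1)$ and $\mathcal V^{-1/2}\ell h^\star=O_p(1)$.*

*Then $\mathcal W=\|\mathcal V^{-1/2}\ell h^\star\|^2+o_p(1)$.*

*Proof.* Define $(\iota g)_i=g_i+\hat\beta_im_i$, where $m_i=-(\hat\beta_i'\hat\Sigma_i\hat\beta_i)^{-1}\hat\beta_i'\hat\Sigma_ig_i$. This maps $\mathcal H$ bijectively onto $\{h:\hat\beta_i'\hat\Sigma_ih_i=0\}$, and $\|m_i\|\lesssim\|g\|$. We have
$$\hat b(\iota g)=\hat b(g)+\hat\beta(I\otimes m_1+m_2\otimes I),\qquad U_i'(\iota g)_i=U_i'g_i+U_i'\hat h_im_i.$$

Substitute $h=\iota\mathcal Ag$ in (8). By (i), the objective is $\{1+o_p(1)\}\|\mathcal Xg\|^2$ uniformly in $g$. The constraint is $\hat\ell g=\ell\hat h$, where $\hat\ell=\ell\iota\mathcal A$ satisfies $\|\hat\ell-\ell\|_s\lesssim\|\hat h\|$. Thus
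$$\mathcal W=\{1+o_p(1)\}\langle\ell\hat h,(\hat\ell G^{-1}\hat\ell^*)^{-1}\ell\hat h\rangle.$$
By (ii), $\mathcal V^{-1/2}\hat\ell G^{-1}\hat\ell^*\mathcal V^{-1/2}=I+o_p(1)$. Now apply (iii). ∎

### A.2 Proof of Theorem 1 and Corollary 1

We first prove two lemmas for an arbitrary bounded sequence $D=D_T$. Let $z_t=(x_{t-1}'\beta,\Delta x_{t-1}',\dots,\Delta x_{t-k}')'$.

For $D=0$ we use the following standard consequences of Assumption 1 (Johansen, 1995, Chapter 10 and Appendix B). Jointly,
$$T^{-1/2}x_{[Tu]}\Rightarrow CW(u),\quad T^{-1}\sum x_{t-1}\varepsilon_t'\Rightarrow C\!\int W\,dW',\quad T^{-1/2}\sum(1,t/T)'\varepsilon_t'\Rightarrow\int(1,u)'\,dW'.$$
Further, $T^{-1}\sum z_tz_t'\to\Sigma_z\succ0$ in probability and $\sum x_{t-1}z_t'=O_p(T)$. The sums $\sum z_t$, $\sum(t/T)z_t$ and $\sum z_t\varepsilon_t'$ are $O_p(T^{1/2})$.

For general $D_T$, with slope $M_T$, put $\nu_T=T^{1/2}\beta_\perp'\operatorname{vec}M_T$ and $N_T=(I+\nu_T\nu_T')^{-1/2}$. Define
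$$\mathbf F=T^{-1}\mathbf X\beta_\perp N_T,\qquad\mathbf Z=T^{-1/2}Q(z_1,\dots,z_T)'.$$

**Lemma 3.** *Every subsequence has a further subsequence along which $N_T\to N$, $N_T\nu_T\to\nu$, and*
$$(\mathbf F'\mathbf F,\mathbf F'\mathbf E)\Rightarrow\Big(\int FF',\int F\,dW'\Big),\qquad F(u)=N\beta_\perp'C\{W(u)-\bar W\}+\nu(u-\tfrac12).$$
*Here $\int FF'\succ0$ almost surely. In addition, $\mathbf Z'\mathbf Z=\Sigma_z+o_p(1)$, $\mathbf F'\mathbf Z=o_p(1)$ and $\mathbf Z'\mathbf E=O_p(1)$.*

*Proof.* By linearity and (2), the drift adds three terms to $x_t$: the trend $t\operatorname{vec}M_T$, a constant, and a term that decays geometrically, uniformly in $T$. The projection $Q$ removes constants. Since $N_T^2+N_T\nu_T\nu_T'N_T=I$, both $N_T$ and $N_T\nu_T$ are bounded. The limits now follow from the facts just quoted.

The Brownian motion $\beta_\perp'CW$ is nonsingular. Almost surely, its coordinates and the functions $1$ and $u$ are linearly independent. So $a'F\equiv0$ forces $Na=0$ and $\nu'a=0$. As $N^2+\nu\nu'=I$, this gives $a=0$. ∎

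The eigenvalues of $N_T^{-1}$ lie between $1$ and $O(T^{1/2})$. Lemma 3 therefore implies
$$T\|V\|\lesssim\|\mathbf XV\|\lesssim T^{3/2}\|V\|\quad\text{whenever }\beta'V=0.\tag{14}$$

**Lemma 4.** *Both estimators exist w.h.p. They satisfy $\hat\Omega=\Omega+o_p(1)$, $\hat\alpha=\alpha+o_p(1)$, $\hat h=O_p(T^{-1})$ and $\|\mathbf X\hat\beta\|=O_p(T^{1/2})$. Moreover, $\|\mathcal X(\hat h-h^\star)\|=o_p(1)$.*

*Proof.* Trial residuals have the form $\mathbf R^\circ=Q\mathbf E-\mathbf F\Theta_1-\mathbf Z\Theta_2$, where
$$\Theta_1=TN_T^{-1}(\Pi^\circ\beta_\perp)',\qquad\Theta_2=T^{1/2}(\Pi^\circ\beta-\alpha,\ \Gamma_1^\circ-\Gamma_1,\dots,\Gamma_k^\circ-\Gamma_k)'.$$
By Lemma 3, $\|\mathbb P_{(\mathbf F,\mathbf Z)}\mathbf E\|=O_p(1)$. Hence
$$T^{-1}\mathbf R^{\circ\prime}\mathbf R^\circ\succeq S:=T^{-1}\mathbf E'(Q-\mathbb P_{(\mathbf F,\mathbf Z)})\mathbf E=\Sigma+o_p(1).$$
Also $(\mathbf F,\mathbf Z)$ has full column rank w.h.p. So (5) has compact sublevel sets in $(\Pi^\circ,\Gamma_j^\circ,\Omega^\circ)$. The Kronecker and rank constraints are closed, and a minimizer exists.

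For the MLE, comparison with the true parameter gives $\operatorname{tr}(\hat\Omega S)-\log\det(\hat\Omega S)-p\le o_p(1)$. Thus $\hat\Omega\to\Sigma^{-1}$ in probability.

For either estimator, compare with the true coefficients at the weight $\hat\Omega$. This gives $\|\mathbf F\hat\Theta_1+\mathbf Z\hat\Theta_2\|\lesssim\|\mathbb P_{(\mathbf F,\mathbf Z)}\mathbf E\|$, so $\hat\Theta_1$ and $\hat\Theta_2$ are $O_p(1)$. Lemma 1 yields $\hat h=O_p(T^{-1})$. Also $\hat\alpha=\hat\Pi\beta\to\alpha$, and $\mathbf F\hat\Theta_1=\mathbf X(\hat\beta-\beta)\hat\alpha'$. The bound on $\mathbf X\hat\beta$ follows.

By (4) and (14), $\|\mathbf X(\hat h_2\otimes\hat h_1)\|=O_p(T^{-1/2})$ and
$$\|\hat{\mathcal X}h-\mathcal Xh\|\lesssim T^{1/2}\|h\|\lesssim T^{-1/2}\|\mathcal Xh\|.\tag{15}$$
Since $\mathbb P_{\mathbf F}\mathbf Z=o_p(1)$, we obtain
$$\mathbb P_{\mathbf F}\mathbf R\hat\Omega\hat\alpha J^{-1/2}=\mathbb P_{\mathbf F}\eta-\mathcal X\hat h+o_p(1),$$
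and both sides are $O_p(1)$. The columns of $\hat{\mathcal X}h$ lie in the span of $\mathbf F$, because $\beta'\hat b(h)=0$. So (6) and (15) give $\langle\mathcal Xh,\eta-\mathcal X\hat h\rangle=o_p(1)\|\mathcal Xh\|$ uniformly on $\mathcal H$. Take $h=h^\star-\hat h$. ∎

*Proof of Theorem 1.* Let $\mathcal D_Th=Th^{\mathcal N}+T^{3/2}h^\perp$. Since $b(h)'\operatorname{vec}M=\operatorname{vec}\mathcal Lh$, representation (2) shows that row $[Tu]$ of $T^{1/2}\mathbf Xb(\mathcal D_T^{-1}h)$ converges weakly to $\{\mathcal G(u)h\}'$. Consequently, jointly,
$$\mathcal D_T^{-1}G\mathcal D_T^{-1}\Rightarrow\int\mathcal G^*J\mathcal G,\qquad\mathcal D_T^{-1}\mathcal X^*\eta\Rightarrow\int\mathcal G^*\alpha'\Omega\,dW.$$
If $\mathcal G(\cdot)h\equiv0$, the linear independence used in Lemma 3 gives $\mathcal Lh=0$ and $b(h^{\mathcal N})=0$, so $h=0$. The first limit is thus invertible, and $\mathcal D_Th^\star$ has the limit in (9). Lemma 4 gives $\mathcal D_T(\hat h-h^\star)=o_p(1)$.

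The process $\mathcal G$ is a function of $\alpha_\perp'W$, and the matrix $(\Omega\alpha,\alpha_\perp)$ is nonsingular. Hence $\alpha'\Omega W$ is a linear function of $\alpha_\perp'W$ plus an independent nonsingular Brownian motion. This proves conditional normality. When $\Omega=\Sigma^{-1}$, the linear function is zero and the independent motion has covariance $J$. ∎

*Proof of Corollary 1.* We have $\mathcal L^*m=(M\beta_2m',M'\beta_1m)$. This vanishes exactly when the rows of $m$ lie in $\ker(M\beta_2)$ and its columns lie in $\ker(M'\beta_1)$. So the rank of $\mathcal L^*$ is $r_1r_2-(r_2-k_1)(r_1-k_2)$, which proves (a). Part (b) follows directly from Theorem 1.

For (c), put $h=g^{\mathcal N}$ and hold the other parameters fixed. The Kullback–Leibler divergence of the given law from the perturbed law is
$$\frac12\sum_t\mathbb E\big\|\Sigma^{-1/2}\alpha\{T^{-1}b(h)+T^{-2}h_2\otimes h_1\}'x_{t-1}\big\|^2.$$
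Because $\mathcal Lh=0$, we have $\mathbb E\|b(h)'x_t\|^2=O(t)$. Also $\mathbb E\|x_t\|^2=O(t^2)$. The divergence is therefore bounded, and no test between the two laws has both error probabilities tending to zero. The two values of the functional differ by $\|h\|^2/T$. An estimator as described in (c) would provide such a test. ∎

### A.3 Proof of Theorem 2

We use the subsequence method for uniformity; see Andrews, Cheng and Guggenberger (2020). It suffices to take a bounded sequence $D_T$ and show that every subsequence has a further one along which $\mathcal W\Rightarrow\chi_q^2$.

By the usual identity for restricted least squares,
$$\|\mathcal V^{-1/2}\ell h^\star\|^2=\|\mathbb P_{\mathcal X\mathcal H}\,\eta\|^2-\|\mathbb P_{\mathcal X\ker\ell}\,\eta\|^2.\tag{16}$$
The two spaces equal $\mathbf F\mathcal K_T$ and $\mathbf F\mathcal K_T^0$. Here $\mathcal K_T\supset\mathcal K_T^0$ are the images of $\mathcal H$ and $\ker\ell$ under the injective map $h\mapsto N_T^{-1}\beta_\perp'b(h)J^{1/2}$. These subspaces are nonrandom, and their dimensions differ by $q$.

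By compactness, pass to a subsequence along which both subspaces converge and Lemma 3 applies. The right side of (16) is a continuous function of $(\mathbf F'\mathbf F,\mathbf F'\eta,\mathcal K_T,\mathcal K_T^0)$. Given $F$, the limit of $\mathbf F'\eta$ has independent $N(0,\int FF')$ columns. Hence (16) converges to $\chi_q^2$.

It remains to check Lemma 2 with $\mathcal A=I$. Condition (i) follows from Lemma 4, (14) and (15). By (14), the product in (ii) is $O_p(T^{3/2}T^{-1}T^{-1})$. Condition (iii) follows from Lemma 4 and the inequality $\|\mathcal V^{-1/2}\ell g\|\le\|\mathcal Xg\|$. ∎

### A.4 Proof of Theorem 3

Assumption 2 is in force from now on. Put $\omega=(d/T)^{1/2}$.

Choose $a$ with $\beta'a=-(\beta'\alpha)^{-1}\beta'\operatorname{vec}D$ and $\beta_\perp'a=\beta_\perp'x_0$. The path $a+t\operatorname{vec}M$ solves the noiseless model. Subtracting it changes no statistic, by Assumption 2(iii). We may therefore assume that $D=0$ and that $x_0$ is a bounded vector in the span of $\beta$.

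Call $v\in\mathbb R^p$ *thin* if the $d_1\times d_2$ matrix $\operatorname{vec}^{-1}v$ has rank bounded by a constant. The statements below hold for each fixed rank bound, with implicit constants depending on it. Only finitely many rank bounds are used.

We use the Hanson–Wright inequality (Rudelson and Vershynin, 2013): for a standard Gaussian vector $\xi$, a square matrix $H$ and an absolute constant $c$,
$$P\big\{|\xi'H\xi-\operatorname{tr}H|>c(\sqrt x\|H\|+x\|H\|_s)\big\}\le2e^{-x}.\tag{17}$$
The next lemma combines it with a covering argument of the kind used by Candès and Plan (2011).

**Lemma 5.** *Let $H$ be a nonrandom $T\times T$ matrix. There is a constant $c_1$, depending only on the rank bound, such that with probability at least $1-2e^{-d}$, for all thin $v$ and $w$,*
$$|v'\mathbf E'H\mathbf Ew-\operatorname{tr}(H)\,v'w|\le c_1(\sqrt d\|H\|+d\|H\|_s)\|v\|\|w\|.$$

*Proof.* For fixed unit vectors, apply (17) to $\operatorname{vec}\mathbf E$ and $vw'\otimes H$, with $x=7d$. For $v=v_2\otimes v_1$ and $w=w_2\otimes w_1$, the centered expression is linear in each of the four factors. Its supremum over unit factors is at most twice its maximum over $1/8$-nets. These nets give at most $17^{2d}$ quadruples, so a union bound handles rank one. The singular value decomposition extends the bound to thin vectors. ∎

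Let $L_{ts}=1\{s<t\}$, and let $\nabla$ be the $(T-1)\times T$ differencing matrix. Write the singular value decomposition of $QL$ as $\sum_f\sigma_f\phi_f\psi_f'$, with $\sigma_f>0$ decreasing. We call $f$ a frequency.

If $Q$ removes only the mean, then $QL=(\nabla^+,0)$, so $\sigma_f=\{2\sin(\pi f/2T)\}^{-1}$. If $Q$ also removes the trend, interlacing places $\sigma_f$ between the values of this formula at $f+1$ and $f$. In both cases $\sigma_f\asymp T/f$.

The vectors $e_f=\mathbf E'\psi_f$ are IID $N(0,I_p)$. Put $E_{(f)}=\operatorname{vec}^{-1}e_f$. If $\alpha'w=0$, then $w'x_t$ is a pure random walk, and
$$\mathbf Xw=QL\mathbf Ew=\sum_f\sigma_f(e_f'w)\phi_f.\tag{18}$$
Spectral decompositions of this type are used by Onatski and Wang (2018) and, for minimum eigenvalues, by Smeekes and Wijler (2021).

**Lemma 6.** *The following hold uniformly over thin $v,\tilde v$, thin $w$ with $\alpha'w=0$, and $m\in\mathbb R^r$.*

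*(a) $\|\mathbf Xw\|\gtrsim Td^{-1/2}\|w\|$. This remains true, uniformly, when any one term of (18) is deleted.*

*(b) For fixed $c>0$ and $n=\lceil cd\rceil$,*
$$\sum_{f\le n}(e_f'w)^2\lesssim d\|w\|^2,\qquad\sum_{f>n}\sigma_f^2(e_f'w)^2\lesssim T^2d^{-1}\|w\|^2.$$

*(c) $\big|\|Q\mathbf Ev\|^2-T\|v\|^2\big|\lesssim T\omega\|v\|^2$.*

*(d) $|\langle\mathbf Xw,\mathbf X\beta m\rangle|\lesssim\sqrt d\|\mathbf Xw\|\|m\|$, and $\|\mathbf X(w+\beta m)\|\asymp\|\mathbf Xw\|+\sqrt T\|m\|$.*

*(e) $|\langle\mathbf Xv,\mathbf E\tilde v\rangle|\lesssim\sqrt d\|\mathbf Xv\|\|\tilde v\|$.*

*Proof.* For (a), let $n$ be a large constant multiple of $d$. Apply Lemma 5 to the projections onto $\{\psi_f:f\le n\}$ and $\{\psi_f:n<f\le2n\}$. In each band, $\sum(e_f'w)^2\ge n\|w\|^2/2$ w.h.p., and $\sigma_f\gtrsim T/d$. One band survives any single deletion.

For (b), take $H=\sum_{f\le n}\psi_f\psi_f'$ and $H=\sum_{f>n}\sigma_f^2\psi_f\psi_f'$. The second matrix has trace $O(T^2/d)$, Frobenius norm $O(T^2d^{-3/2})$ and spectral norm $O(T^2d^{-2})$. For (c), take $H=Q$.

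Next we prove (e) for $v=w$. Let $P=\sum_{f\le d}\phi_f\phi_f'$. Lemma 5 gives $\|P\mathbf E\tilde v\|\lesssim\sqrt d\|\tilde v\|$, which handles $P\mathbf Xw$. The remaining part is $\tilde v'\mathbf E'H\mathbf Ew$ with $H=(Q-P)L$. Here $\|H\|=O(Td^{-1/2})$ and $\|H\|_s=O(T/d)$. Since $L+L'=\mathbf 1\mathbf 1'-I$, we also have $\operatorname{tr}H=-\operatorname{tr}(Q-P)/2$. The remaining part is therefore $\lesssim T\|w\|\|\tilde v\|$, and (a) completes this case.

For (d), let $\zeta_t=\beta'x_t$. This is a uniformly stable Gaussian autoregression of fixed dimension, with identity innovation covariance. By Chebyshev's inequality, $\|\mathbf X\beta m\|\asymp\sqrt T\|m\|$, and $\sum\|\zeta_t\|^2\le c_2T$ w.h.p. for a constant $c_2$.

Put $y=\mathbf Xw$. The model gives
$$\sum_ty_t\zeta_{t-1}=(\beta'\alpha)^{-1}\Big(\sum_ty_t\Delta\zeta_t-\sum_ty_t\beta'\varepsilon_t\Big).$$
The last sum is covered by the case of (e) already proved. Summation by parts turns the other sum into
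$$y_T\zeta_T-y_1\zeta_0-\sum_{t<T}(\nabla y)_t\zeta_t.$$
We have $\|\nabla QL\|_s=O(1)$, because $\nabla L=(I,0)$, $\|\nabla(I-Q)\|_s=O(1/T)$ and $\|L\|_s\le T$. Lemma 5 with $H=I$ then gives $\|\nabla y\|\lesssim\sqrt T\|w\|$. As $y$ has mean zero, $\max_t|y_t|\le\sqrt T\|\nabla y\|$. So this sum is $\lesssim T\|w\|\lesssim\sqrt d\|y\|$. This proves the first claim of (d). It shows that the cosine between $\mathbf Xw$ and $\mathbf X\beta m$ is $\lesssim\omega$, which gives the second claim.

Finally, for a unit vector $\tilde v$ and each coordinate $j$, the Gaussian exponential martingale gives
$$P\Big(\Big|\sum_t\zeta_{j,t-1}\varepsilon_t'\tilde v\Big|>x,\ \sum_t\zeta_{j,t-1}^2\le c_2T\Big)\le2e^{-x^2/(2c_2T)}.$$
A net argument yields $\|\sum_t\zeta_{j,t-1}E_t\|_s\lesssim\sqrt{dT}$. Lemma 5 gives $\|(I-Q)\mathbf E\tilde v\|\lesssim\sqrt d\|\tilde v\|$. Together these prove (e) for $v=\beta m$. A general thin $v$ equals $w+\beta m$, where $m=(\alpha'\beta)^{-1}\alpha'v$, $w$ is thin and $\alpha'w=0$. Part (d) combines the two cases. ∎

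Since $\alpha'b(h)=0$ on $\mathcal H$, part (a) implies
$$\|\mathcal Xh\|\gtrsim Td^{-1/2}\|h\|.\tag{19}$$

**Lemma 7.** *The MLE exists w.h.p. Uniformly over all minimizers of (5),*
$$\|\hat h\|\lesssim\omega^2,\qquad\|\hat\alpha-\alpha\|+\|\hat\Omega-I\|_s\lesssim\omega,\qquad\|\mathbf X(\hat\beta-\beta)\|\lesssim\sqrt d.$$

*Proof.* Put $\Theta=\Pi^\circ-\Pi$, so that $\mathbf R^\circ=Q\mathbf E-\mathbf X\Theta'$. Every vector in the range of $\Theta'$ is thin. Applying Lemma 6(a) and (d) column by column gives
$$\sqrt T\|\Theta\|+Td^{-1/2}\|\Theta\beta_\perp\|\lesssim\|\mathbf X\Theta'\|.\tag{20}$$
For unit product vectors $v=v_2\otimes v_1$, parts (c) and (e) give
$$\big|\|\mathbf R^\circ v\|^2-T-\|\mathbf X\Theta'v\|^2\big|\lesssim T\omega+\sqrt d\|\mathbf X\Theta'v\|.\tag{21}$$
In particular, w.h.p., $\|\mathbf R^\circ v\|^2\ge T/2$ for all such $v$ and all trial coefficients.

A separable $\Omega^\circ$ has an orthonormal eigenbasis of product vectors. So (5) is at least $T(\frac12\operatorname{tr}\Omega^\circ-\log\det\Omega^\circ)$. Together with (20), this makes the sublevel sets compact, and minimizers exist.

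Next we bound the condition numbers of the $\hat\Sigma_i$. Let $R_t$ and $Y_t$ be the matrix forms of the rows of $\mathbf R$ and $\mathbf Y=\mathbf X\Pi'+Q\mathbf E$. The first-order condition for $\Sigma_1$ is
$$\hat\Sigma_1=(Td_2)^{-1}\sum_tR_t\hat\Sigma_2^{-1}R_t'.\tag{22}$$
Left multiplication of $\hat A_1$ preserves the rank constraint, so $\sum_tR_t\hat\Sigma_2^{-1}(Y_t-R_t)'=0$. Hence the sum in (22) is at most $\sum_tY_t\hat\Sigma_2^{-1}Y_t'$ in the positive semidefinite order.

Expand $\hat\Sigma_2^{-1}$ in its eigenbasis, and use $\|\mathbf Rv\|^2\ge T/2$ and $\|\mathbf Yv\|^2\lesssim T$ for unit product vectors. All eigenvalues of $\hat\Sigma_1$ are then $\asymp\operatorname{tr}(\hat\Sigma_2^{-1})/d_2$. The same argument applies to $\hat\Sigma_2$, so $\hat\Omega$ has condition number $O_p(1)$.

Now let $\Theta=\hat\Pi-\Pi$. Comparison with $(\Pi,\hat\Omega)$ gives
$$\|\mathbf X\Theta'\hat\Omega^{1/2}\|^2\le2\langle\mathbf X\Theta'\hat\Omega,\mathbf E\rangle.$$
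The range of $\hat\Omega\Theta$ lies in the tensor product of the column spaces of $\hat\Sigma_i^{-1}(\hat A_i,A_i)$. That space has an orthonormal basis of at most $4r$ product vectors $v_l$. The inner product equals $\sum_l\langle\mathbf X\Theta'\hat\Omega v_l,\mathbf Ev_l\rangle$. Lemma 6(e) and the bound on the condition number now give $\|\mathbf X\Theta'\|\lesssim\sqrt d$.

By (21), $\|\mathbf Rv\|^2=T\{1+O_p(\omega)\}$ uniformly over unit product vectors. Equation (22) becomes
$$\hat\Sigma_1=d_2^{-1}\operatorname{tr}(\hat\Sigma_2^{-1})\{I+O_p(\omega)\}$$
in spectral norm. Likewise $\hat\Sigma_2$ is a scalar multiple of $I+O_p(\omega)$. These two facts give $\|\hat\Omega-I\|_s\lesssim\omega$.

The bound on $\hat h$ follows from (20) and Lemma 1. The remaining bounds follow from the identities
$$\hat\alpha-\alpha=\Theta\alpha(\beta'\alpha)^{-1},\qquad\mathbf X(\hat\beta-\beta)\hat\alpha'=\mathbf X\Theta'-\mathbf X\beta(\hat\alpha-\alpha)'.\qquad∎$$

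The tie-breaking rule is well defined w.h.p. Indeed, the minimizers form a compact set on which $\mathbf X\hat\Pi'$ has constant rank. Since $\mathbf X$ annihilates no nonzero thin vector, $\mathbb P_{\mathbf X\hat\beta}$ determines both estimated spaces.

The next lemma is the absorption property described in the Introduction. Let $\mathcal T$ be the set of $p\times r$ matrices $V$ with thin columns and $\alpha'V=0$.

**Lemma 8.** *W.h.p., for every $V\in\mathcal T$ there is $h\in\mathcal H$ with $\ell h=0$ such that, uniformly in $V$,*
$$\|h\|\lesssim\|V\|,\qquad\|\mathbf X\{V-b(h)\}\|\lesssim Td^{-1/2}\|V\|.$$
*Consequently,*
$$\|\mathcal X^+\mathbf XV\|\lesssim\|V\|,\qquad\|(I-\mathcal X\mathcal X^+)\mathbf XV\|\lesssim Td^{-1/2}\|V\|.\tag{23}$$

*Proof.* By symmetry assume $d_1\ge d_2$. Let $\gamma=(\alpha_1,U_1)_\perp$, which eventually has at least $d/3$ columns. Put $n=\lceil d/(12r_2)\rceil$, and stack the matrices $\beta_2'E_{(f)}'\gamma$, $f\le n$, into a matrix $\Xi$. Its entries are IID standard normal.

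An $m_1\times m_2$ standard Gaussian matrix with $m_1\le m_2$ has least singular value at least $\sqrt{m_2}-\sqrt{m_1}-x$, with probability at least $1-e^{-x^2/2}$ (Davidson and Szarek, 2001). So w.h.p. $\Xi$ has a right inverse of spectral norm $O(d^{-1/2})$.

For $h=(\gamma\theta,0)$, the equations $e_f'b(h)=e_f'V$, $f\le n$, prescribe the value of $\Xi\theta$. By Lemma 6(b), this value has norm $\lesssim\sqrt d\|V\|$. Hence there is a solution with $\|\theta\|\lesssim\|V\|$. The first $n$ terms of (18) vanish for the columns of $V-b(h)$, and Lemma 6(b) bounds the rest.

For (23), apply the result to $VJ^{-1/2}$ and use (19). ∎

*Proof of Theorem 3.* The bound on $G^{-1}$ is (19). By (18), $\mathcal X$ is a function of $\mathbf E\alpha_\perp$. The matrix $\eta=\mathbf E\alpha J^{-1/2}$ is standard Gaussian and independent of $\mathbf E\alpha_\perp$. This gives the conditional law of $h^\star$.

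Put $\mathbf S=\mathbf R\hat\Omega\hat\alpha J^{-1/2}$. Direct expansion gives
$$\mathbf S=Q\eta-\mathbf X(\hat\beta-\beta)J^{1/2}+\mathbf NJ^{-1/2},\tag{24}$$
where
$$\mathbf N=Q\mathbf E(\hat\Omega\hat\alpha-\alpha)+\mathbf X\beta(\alpha-\hat\alpha)'\hat\Omega\hat\alpha-\mathbf X(\hat\beta-\beta)(\hat J-J).$$
The columns of $\hat\Omega\hat\alpha-\alpha$ are thin. Apply Lemma 6(e) to the first term of $\mathbf N$, Lemma 6(d) to the second, and the Cauchy–Schwarz inequality to the third. With Lemma 7, this gives, uniformly in $V\in\mathcal T$,
$$|\langle\mathbf XV,\mathbf N\rangle|\lesssim\omega\sqrt d\|\mathbf XV\|,\qquad|\langle\mathbf XV,\mathbf S\rangle|\lesssim\sqrt d\|\mathbf XV\|.\tag{25}$$

By (4), $\hat b(h)-b(h)$ belongs to $\mathcal T$ and has norm $\lesssim\|\hat h\|\|h\|$. So (23) gives $\|\mathcal X^+\hat{\mathcal X}-I\|_s\lesssim\|\hat h\|$. Define $\mathcal A=(\mathcal X^+\hat{\mathcal X})^{-1}$. Then $\|\mathcal A-I\|_s\lesssim\|\hat h\|$. By (23) and (19),
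$$\|\hat{\mathcal X}\mathcal Ag-\mathcal Xg\|=\|(I-\mathcal X\mathcal X^+)(\hat{\mathcal X}-\mathcal X)\mathcal Ag\|\lesssim\omega^2\|\mathcal Xg\|.\tag{26}$$

The difference on the left has the form $\mathbf XV$ with $V\in\mathcal T$. By (6), $\langle\hat{\mathcal X}\mathcal Ag,\mathbf S\rangle=0$. So (25) and (26) give $\|\mathcal X\mathcal X^+\mathbf S\|\lesssim\omega^2\sqrt d$. Apply $\mathcal X^+$ to (24), and use (4), (19) and (25):
$$\big\|h^\star-\hat h-\mathcal X^+\{\mathbf X(\hat h_2\otimes\hat h_1)J^{1/2}\}\big\|\lesssim\frac{\sqrt d}{T}\,\omega\sqrt d=\omega^3.$$
By (23), the last term inside the norm is $\lesssim\|\hat h\|^2\lesssim\omega^4$. This proves (10).

For (11), take $i=1$, and let $O$ be an orthogonal matrix that fixes $\mathcal S_1$ pointwise. Replacing $E_t$ by $OE_t$ preserves the law of the errors and replaces $X_t$ by $OX_t$. It therefore replaces $(\hat h_1,h_1^\star)$ by $(O\hat h_1,Oh_1^\star)$. We set both to zero on the invariant event where they are undefined.

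Thus $\Theta=\hat h_1-h_1^\star$ has the same law as $O\Theta$. If $d_1>4r_1$, averaging over $O$ gives, with $0/0=0$,
$$\mathbb E\frac{\|U_1'(I-\mathbb P_{\mathcal S_1})\Theta\|^2}{\|\Theta\|^2}\le\frac{s_1}{d_1-2r_1}\le\frac{2s_1}{d_1}.$$
Also $\|U_1'\mathbb P_{\mathcal S_1}\Theta\|\le\mu_1\|\Theta\|$. Markov's inequality and (10) yield (11). If $d_1\le4r_1$, then (11) already follows from (10). The case $i=2$ is symmetric. ∎

### A.5 Proof of Theorem 4

Given $y=(y_1,y_2)$, put $g_i=\{I-\beta_i(\alpha_i'\beta_i)^{-1}\alpha_i'\}U_iy_i$. Under $H_0$ we have $g\in\mathcal H$, $\ell g=y$ and $\|g\|\lesssim\|y\|$. Let $h$ be given by Lemma 8 for $V=b(g)$. Then $\ell(g-h)=y$, so
$$\langle y,\mathcal V^{-1}y\rangle=\min_{\ell\tilde g=y}\|\mathcal X\tilde g\|^2\le\|\mathcal X(g-h)\|^2\lesssim T^2d^{-1}\|y\|^2.$$
Thus $\|\mathcal V^{-1/2}\|_s\lesssim Td^{-1/2}$.

We check Lemma 2 with the operator $\mathcal A$ of (26). Its preliminary conditions hold by Lemma 7. Condition (i) follows from (26), (19) and $\|\mathbf X\hat\beta\|\lesssim\sqrt T$. The product in (ii) is $\lesssim\omega^2$. For (iii), (11) and (12) give
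$$\|\mathcal V^{-1/2}\ell(\hat h-h^\star)\|\lesssim\frac d{\sqrt T}\max_{i:\,s_i>0}(\mu_i+d_i^{-1/2})\to0.$$
Finally, $\mathcal V^{-1/2}\ell h^\star$ is exactly $N(0,I_q)$ given $\mathcal X$. ∎

### A.6 Proof of Theorem 5

Let $\gamma_i$ be an orthonormal basis of $\mathcal S_i^\perp$, with $n_i$ columns. Identify the subspace $\mathcal H_0=\{(\gamma_1\theta_1,\gamma_2\theta_2)\}$ of $\mathcal H$ with the pairs $\theta=(\theta_1,\theta_2)$. By (18), the compression of $G$ to $\mathcal H_0$ is
$$G_0=\sum_f\sigma_f^2Z_f^*Z_f,\qquad Z_f\theta=J^{1/2}\operatorname{vec}\big(\theta_1'\gamma_1'E_{(f)}\beta_2+\beta_1'E_{(f)}\gamma_2\theta_2\big).$$
The entries of the matrices $\gamma_1'E_{(f)}\beta_2$ and $\beta_1'E_{(f)}\gamma_2$ are jointly IID standard normal.

For an operator $A$ on $\mathcal H_0$, let $P_i(A)$ be the $r_i\times r_i$ matrix whose $(j,j')$ entry is the trace of the block of $A$ that maps column $j'$ of $\theta_i$ to column $j$. For nonrandom $A$,
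$$\mathbb E\,Z_fAZ_f^*=\Upsilon\{P_1(A),P_2(A)\},\qquad\Upsilon(P_1,P_2):=J^{1/2}(I\otimes P_1+P_2\otimes I)J^{1/2}.\tag{27}$$

**Lemma 9.** *The system (13) has a unique positive solution, and $(T/d)^2P_i(G_0^{-1})\to\Lambda_i$ in probability.*

*Proof.* We use the leave-one-out method of Silverstein and Bai (1995), deleting one frequency at a time. Put
$$B=(T/d)^2G_0^{-1},\qquad t_f=T/(d\sigma_f),\qquad P_i=P_i(B),$$
so that $B^{-1}=\sum_ft_f^{-2}Z_f^*Z_f$. Let $B_f$ be the inverse with frequency $f$ deleted. Lemma 6(a) gives $\|B\|_s\le\max_f\|B_f\|_s\lesssim1/d$. Hence $\|P_i\|\lesssim1$. Since $B_f-B$ has rank at most $r$, also $\max_f\|P_i(B_f)-P_i\|\lesssim1/d$.

We next bound $P_i$ from below. For a unit vector $m$, the number $m'P_1m$ is the trace of $B$ compressed to $\{(\varphi m',0):\varphi\in\mathbb R^{n_1}\}$. Within this space, the common kernel of the $Z_f$ with $f\le\lceil\delta_1d/(2r)\rceil$ eventually has dimension at least $\delta_1d/3$. For unit $\theta$ in that kernel, Lemma 6(b) gives
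$$\langle\theta,B\theta\rangle\ge\langle\theta,B^{-1}\theta\rangle^{-1}\gtrsim1/d.$$
So all eigenvalues of $P_1$ are $\asymp1$. The same holds for $P_2$.

Fix $r_i\times r_i$ matrices $m_i$, and let $\mathcal M\theta=(\theta_1m_1',\theta_2m_2')$. Then $P_i(\mathcal MA)=m_iP_i(A)$. Take the trace of $\mathcal MBB^{-1}$ and apply the Woodbury identity to each term:
$$n_1\operatorname{tr}m_1+n_2\operatorname{tr}m_2=\sum_ft_f^{-2}\operatorname{tr}(Z_f\mathcal MBZ_f^*)=\sum_f\operatorname{tr}\big\{Z_f\mathcal MB_fZ_f^*\,(t_f^2I+Z_fB_fZ_f^*)^{-1}\big\}.\tag{28}$$
The terms with $f>d^2$ contribute $\lesssim d^{-1}\sum_{f>d^2}t_f^{-2}\|Z_f\|^2$. This is $O_p(1)$, because $t_f\asymp f/d$ and $\mathbb E\|Z_f\|^2=O(d)$.

For $f\le d^2$, condition on $B_f$, which is independent of $Z_f$, and apply (17) with $x=3\log d$. A union bound and (27) give, uniformly in these $f$,
$$Z_fB_fZ_f^*=\Upsilon(P_1,P_2)+o_p(1),\qquad Z_f\mathcal MB_fZ_f^*=\Upsilon(m_1P_1,m_2P_2)+o_p(1).$$
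Substituting these expressions changes the $f$th term of (28) by $o_p(1)/(1+t_f^2)$. The total change is $o_p(d)$.

Since $d/T\to0$, we have $t_f=\pi f/d+o(1)$ whenever $f/d$ is bounded. Therefore, uniformly for $x$ in compact subsets of $(0,\infty)$,
$$\frac1d\sum_{f\le d^2}\frac1{t_f^2+x}\to\int_0^\infty\frac{dy}{\pi^2y^2+x}=\frac1{2\sqrt x}.$$

From here on replace $J$ by its diagonal limit. For $P=(P_1,P_2)$, let $\Psi(P)=J^{1/2}\Upsilon(P)^{-1/2}J^{1/2}$. Define its partial traces by
$$\operatorname{tr}(A\Psi_1)=\operatorname{tr}\{(I\otimes A)\Psi\},\qquad\operatorname{tr}(A\Psi_2)=\operatorname{tr}\{(A\otimes I)\Psi\}.$$
Divide (28) by $d$, and let $(m_1,m_2)$ run through a basis. We obtain $P_i\Psi_i(P)=2\delta_iI+o_p(1)$. Equivalently,
$$P=\mathcal F(P)+o_p(1),\qquad\mathcal F_i(P):=2\delta_i\Psi_i(P)^{-1}.$$

The matrix square root preserves the positive semidefinite order and inversion reverses it, so $\mathcal F$ preserves the order. Also $\mathcal F(xP)=\sqrt x\,\mathcal F(P)$. Hence $\mathcal F$ contracts, by a factor $1/2$, the metric
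$$\operatorname{dist}(P,\tilde P)=\log\min\{x\ge1:x^{-1}P_i\preceq\tilde P_i\preceq xP_i,\ i=1,2\}.$$
This metric is complete on positive definite pairs (Thompson, 1963), so $\mathcal F$ has a unique fixed point. It is diagonal because $\mathcal F$ preserves diagonal pairs, and for such pairs the fixed point equation is (13). Finally,
$$\operatorname{dist}\{P,(\Lambda_1,\Lambda_2)\}\le2\operatorname{dist}\{P,\mathcal F(P)\}=o_p(1).\qquad∎$$

*Proof of Theorem 5.* The subspace $\mathcal H_0$ has codimension at most $r_1^2+r_2^2$ in $\mathcal H$. By block inversion, the compression of $G^{-1}$ to $\mathcal H_0$ differs from $G_0^{-1}$ by an operator of bounded rank and spectral norm $O_p(d/T^2)$.

Given $\mathcal X$, the matrix $h_i^{\star\prime}\gamma_i\gamma_i'h_i^\star$ therefore has mean $P_i(G_0^{-1})+O_p(d/T^2)$. Its entries have conditional standard deviations $\lesssim\|G^{-1}\|\lesssim d^{3/2}/T^2$. Also $\|\mathbb P_{\mathcal S_i}h_i^\star\|=O_p(\sqrt d/T)$. Lemma 9 and (10) now give
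$$(T/d)^2\,\hat h_i'\gamma_i\gamma_i'\hat h_i=\Lambda_i+o_p(1),\qquad\|\mathbb P_{\mathcal S_i}\hat h_i\|=o_p(d/T).\tag{29}$$
Part (a) follows from (29) and the identity
$$\|\mathbb P_{\hat\beta_i}-\mathbb P_{\beta_i}\|^2=2\|\beta_{i\perp}'\hat h_i(\hat\beta_i'\hat\beta_i)^{-1/2}\|^2.$$

For (b), use the rotational invariance established in the proof of (11). It shows that $\gamma_i'\hat h_i$ has the law of $O(\hat h_i'\gamma_i\gamma_i'\hat h_i)^{1/2}$, where $O$ is an independent, uniformly distributed $n_i\times r_i$ orthonormal frame. Since $\|\gamma_i'U_i\|\to1$, we have $\sqrt{n_i}\,O'\gamma_i'U_i\Rightarrow N(0,I)$. By (29),
$$Td^{-1/2}\,\hat h_i'\gamma_i\gamma_i'U_i\Rightarrow N(0,\Lambda_i/\delta_i).$$
By Theorem 3, the remaining component satisfies
$$Td^{-1/2}\|\hat h_i'\mathbb P_{\mathcal S_i}U_i\|\lesssim\mu_i\big(1+d/\sqrt T\big)\to0.\qquad∎$$
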